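# Exact Minimax Error of Mutual Information Estimation for Mixed Discrete and Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements in health and social research often combine point masses with a continuum of values, and the data rarely say which observation is of which kind. Information estimators for such data infer this from ties. This paper determines what that inference costs. With at most $S$ point masses and a sample size $n$ of comparable order, the minimax mean absolute error for mutual information is $(1+o(1))S/(2n)$. If $S$ is unknown, the best constant is $\pi/4$ instead of $1/2$. The required sample size is therefore linear in $S$, although order $S/\log S$ suffices when the data are purely discrete or their types are revealed. A linear sample size is also necessary and sufficient for conditional mutual information when each coordinate is mixed separately. The nearest-neighbor estimators in use need at least order $S\log S$ observations.

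## 1 Introduction

Recorded data acquire point masses through detection limits, default entries and heaping on preferred values. When many instruments or sites contribute, these point masses can be numerous and their locations unknown. Mesner and Shalizi [1] estimate mutual information (MI) and conditional mutual information (CMI) in this setting. Their estimator treats an observation as discrete when it finds a tie, and as continuous otherwise.

A value seen once, however, may come from either a rare point mass or the continuum. Does this ambiguity make mixed data harder than both discrete and continuous data?

We show that it does. After reviewing earlier estimators, we construct a new one and prove that its error is optimal, including the constant. We also identify which information measures are affected and quantify the further loss from using nearest neighbors.

## 2 Background

### 2.1 Information for Mixed Distributions

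Let $W\in[0,1]^D$ have distribution $P$, and fix $\beta\in(0,1]$ and $M\ge1$. Call a probability density $f$ on a unit cube *smooth* if $f\le M$ and $|f(x)-f(y)|\le M\|x-y\|_\infty^\beta$.

**Definition 2.1.** A *component* is a distribution that fixes the values of some coordinates and gives the rest a smooth density. The class $\mathcal Q_S$ consists of mixtures of one fully continuous component and at most $S$ other components, with zero weights allowed. In the subclass $\mathcal P_S$, the other components are point masses.

For $V\subseteq\{1,\dots,D\}$, let $A_V$ be the set of atoms of $W_V$, and let $p_a$ be the mass of $a\in A_V$. By convention $A_\varnothing$ is one point of mass one. Always $|A_V|\le S$.

Following [1], let $\mu_i$ be Lebesgue measure plus counting measure on $A_{\{i\}}$, and let $\mu_T=\prod_{i\in T}\mu_i$. The mixed entropy (see also [2]) is
$$H(W_T)=-\mathbb E\log\frac{dP_T}{d\mu_T}(W_T)\in[-\log M,\ \log(S+1)].$$

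**Definition 2.2.** An *information measure* is a fixed combination $F=\sum_{T\ne\varnothing}c_TH(W_T)$. Its *weight* is $\sigma=\sum_Tc_T$.

Entropy and MI have weight 1, and total correlation has weight $D-1$. The CMI,
$$I(X;Y|Z)=H(X,Z)+H(Y,Z)-H(X,Y,Z)-H(Z),$$
has weight 0. For an estimator based on $n$ independent observations, write
$$r_n(\hat F,\mathcal C)=\sup_{P\in\mathcal C}\mathbb E|\hat F-F(P)|,\qquad R_n(\mathcal C)=\inf_{\hat F}r_n(\hat F,\mathcal C).$$

### 2.2 Estimation for Discrete Variables

On $S$ symbols, the plug-in entropy estimator has leading bias $-(S-1)/(2n)$ [3]. Valiant and Valiant [4] showed that order $S/\log S$ observations are necessary and sufficient for a fixed small error. Jiao, Venkat, Han and Weissman [5] and Wu and Yang [6] found the minimax root mean squared error. It has order $S/(n\log S)+\log S/\sqrt n$ when $n\gtrsim S/\log S$. The same upper bound holds for MI with $S$ joint atoms.

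We borrow two ideas from this literature. One is to weight multiplicities so as to estimate an approximating function without bias. The other is to prove lower bounds with two priors that give almost the same multiplicities. Special-function weights appear in [7], the duality between the two ideas is developed in [8], and [9] obtains an exact constant for a Gaussian problem this way. Our extremal functions are limits of Chebyshev polynomials, and Lemma F.2 is in the style of M. Riesz's interpolation formula.

### 2.3 Estimation for Mixed Variables

#### 2.3.1 Mesner and Shalizi estimator

The estimator of [1] refines those of [10], [11]. For MI, let $\rho_i$ be the $\ell_\infty$ distance from observation $i$ to its $k$th nearest neighbor. Let $\tilde k_i$, $n_{X,i}$ and $n_{Y,i}$ count the other observations at distance at most $\rho_i$ in the joint space and the two marginal spaces. Then
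$$\xi_i=\varphi(\tilde k_i)+\varphi(n)-\varphi(n_{X,i})-\varphi(n_{Y,i}),\qquad \hat I_{\rm MS}=\max\Big\{0,\frac1n\sum_i\xi_i\Big\},$$
where $\varphi$ is the digamma function if $\tilde k_i=k$ and the logarithm otherwise. The consistency statements in these papers, and for the later variant [12], concern one fixed distribution.

#### 2.3.2 Saha and Ramdas estimator

Saha and Ramdas [13] estimate functionals of the continuous part from the values seen once. They allow a growing number of atoms, but their rates require every atom to have mass at least of order $(\log n)/n$. Such atoms are almost never seen just once. The discrete part of a mixture is studied in [14], [15]. We know of no earlier minimax analysis of MI in which the two parts can be confused.

## 3 Proposed Information Estimator

We describe the estimator for a Poisson number of observations with mean $n$. Appendix A converts it to a fixed sample size. For $t>0$ and integers $j\ge0$, define
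$$u_t(j)=\sum_{r=1}^j\frac{2(-4t)^{r-1}}{(2r)!}\frac{j!}{(j-r)!},\qquad g_t(j)=j-u_t(j),\qquad v_t(j)=\int_0^tg_s(j)\frac{ds}s .$$
Both $g_t$ and $v_t$ vanish at $j=0$ and $j=1$, so continuous observations contribute nothing to them. Yet for $N\sim\text{Poisson}(\lambda)$,
$$\mathbb E\,g_t(N)=\lambda-\frac{\sin^2\sqrt{t\lambda}}t .$$
Thus $g_t$ estimates an atom's expected count with bias at most $1/t$, however rare the atom is.

Fix $\eta\in(0,1)$ and set
$$L=(1-\eta)\log n,\qquad \Lambda=\log(nL)+c_0,\qquad c_0=2\gamma+2\log2-3,$$
where $\gamma$ is Euler's constant. Let $N_T(w)$ count the observations with $W_T=w$, and drop the subscript when $T$ contains every coordinate. For $P\in\mathcal P_S$, estimate the total atomic mass $m$ by
$$\hat m=\frac1n\sum_wg_L(N(w))+\frac S{2nL}.$$
Divide $[0,1]^T$ into cubes of side $1/J$, where $J=\lceil n^{\eta/(2D)}\rceil$. On a cube $B$, let $\hat f_T$ be $(n|B|)^{-1}\sum_{w\in B}u_L(N_T(w))$, clipped to $[0,M]$. The estimator is
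$$\hat F=\sigma\Lambda\hat m-\sum_Tc_T\Big[\frac1n\sum_wv_L(N_T(w))+\int\hat f_T\log\hat f_T\Big].\tag1$$

### 3.1 Minimax Error

Call a sequence $S=S_n$ *admissible* if $\log S/\log n\to1$ and $S=o(n\log n)$. This includes every sequence proportional to $n$.

**Theorem 3.1.** For every information measure and every admissible $S$,
$$R_n(\mathcal P_S)=\Big(\frac{|\sigma|}2+o(1)\Big)\frac Sn .$$

Appendix A has the proof. For entropy and MI the answer is $S/(2n)$, the size of the classical plug-in bias. On discrete data this error can be reduced by a factor $\log S$. On mixed data it cannot be reduced by any constant factor.

Estimator (1) uses $S$, and this knowledge has an exact value.

**Theorem 3.2.** Consider the constants $K$ for which a single sequence of estimators satisfies $\limsup_n (n/S)\,r_n(\hat F_n,\mathcal P_S)\le K$ for every admissible $S$. Their infimum is $\pi|\sigma|/4$.

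Appendix B has the proof. The next result shows that the whole loss of the logarithm comes from the single number $m$.

**Theorem 3.3.** Suppose that $\sigma=0$, or that $m$ is known, or that each observation is marked as atomic or continuous. Then the minimax error over $\mathcal P_S$ tends to zero whenever $S=o(n\log n)$.

Appendix C has the proof. In particular, CMI is easier than MI on $\mathcal P_S$, where $Z$ is atomic exactly when $X$ and $Y$ are. The advantage disappears when the coordinates are mixed separately.

**Theorem 3.4.** Let $S/n\to\kappa\in(0,\infty)$.

1. For $I(X;Y)$ with scalar $X$ and $Y$, $R_n(\mathcal Q_S)\to\kappa/2$.
2. For $I(X;Y|Z)$ with vectors of any fixed dimensions,
$$\kappa/2\le\liminf R_n(\mathcal Q_S)\le\limsup R_n(\mathcal Q_S)\le C_D\,\kappa,$$
where $C_D$ depends only on $D$.

Appendix D has the proof. For a fixed error $\varepsilon$, the required sample size is thus $(1+o(1))S/(2\varepsilon)$ for scalar MI, and of order $S/\varepsilon$ for CMI. Nearest neighbors need more.

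**Theorem 3.5.** Let $X$ and $Y$ be scalar. There is an absolute constant $C$ such that, for all $S\ge1$ and $1\le k<n$,
$$\sup_{P\in\mathcal P_S}\big(I(X;Y)-\mathbb E\hat I_{\rm MS}\big)\ge\frac14\min\Big\{1,\frac Sn\Big\}\log n-C.$$
The same holds for the estimator of [10].

Appendix E has the proof. For every choice of $k$, the worst-case bias diverges if $n\to\infty$ with $n=o(S\log S)$.

## 4 Example

Place $S$ atoms of mass $\lambda/n$ in the unit square, no two sharing a coordinate, and spread the remaining mass uniformly. With $m=S\lambda/n<1$,
$$I(X;Y)=m\log(n/\lambda)-(1-m)\log(1-m).$$
An error in $m$ is therefore multiplied by about $\log n$. Calling every unrepeated value continuous misses a mass of about $me^{-\lambda}$. At $\lambda=1$ this costs about $S\log n/(en)$.

The weights $g_L$ miss a mass between $0$ and $S/(nL)$, whatever the value of $\lambda$. Correcting by the midpoint and multiplying by $\log n$ leaves about $S/(2n)$.

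This obstacle differs from the known difficulty of estimating an MI near or above $\log n$ [16], [17]. For $S$ proportional to $n$, the MI under each prior in our minimax lower bound stays bounded in probability.

## 5 Conclusion

For MI with $S$ point masses, the sample size needed is of order $S/\log S$ if the types of the observations are known and of order $S$ if they are not. It is at least of order $S\log S$ for the nearest-neighbor estimators. Recording which values are censored or imputed therefore saves a logarithmic factor in the worst case.

The exact constant for CMI on $\mathcal Q_S$ remains open. Our remainder bounds decay only logarithmically, and we have not tested the estimators by simulation.

## Appendix A: Proof of Theorem 3.1

Constants $C,c>0$ may depend on all fixed parameters, but not on $n$, $S$ or $P$.

**Poisson sampling.** Given $n$ observations, draw $N\sim\text{Poisson}(n-n^{2/3})$. Use the first $N$ observations if $N\le n$, and output zero otherwise. By Chebyshev's inequality, this adds at most $Cn^{-1/3}\log(S+1)$ to the risk. So it suffices to prove our upper bounds under Poisson sampling. The counts of distinct atoms are then independent Poisson variables, and almost surely no other value repeats.

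**Upper bound.** Let $P\in\mathcal P_S$. For every nonempty $T$, the atoms of $W_T$ have the same total mass $m$. If $f_T$ is the density of the remaining part, then
$$H(W_T)=-\sum_{a\in A_T}p_a\log p_a-\int f_T\log f_T.$$
Lemma F.1(a) gives
$$\mathbb E|\hat m-m|\le\frac S{2nL}+2n^{-\eta/2}.$$
Lemma F.1(b), applied with $\lambda=np_a$ and summed over the atoms, gives
$$\mathbb E\Big|\frac1n\sum_wv_L(N_T(w))-\Lambda m-\sum_{a\in A_T}p_a\log p_a\Big|\le\frac S{nL}+Cn^{-\eta/2}\log n .$$

Since $u_L(1)=1$, the statistic $n^{-1}\sum_{w\in B}u_L(N_T(w))$ estimates $\int_Bf_T$. Its bias is at most $|A_T\cap B|/(nL)$ and its variance is at most $e^LP_T(B)/n$. Sum over the cubes using the Cauchy–Schwarz inequality. Clipping only reduces the error, so
$$\mathbb E\|\hat f_T-f_T\|_1\le MJ^{-\beta}+\frac S{nL}+\sqrt{J^Dn^{-\eta}}\le\frac S{nL}+Cn^{-c}.$$

Let $\omega(t)=t\log(eM+1/t)$, which is increasing, concave and subadditive. For $0\le x<y\le M$ and $t=y-x$, the difference $y\log y-x\log x$ lies between $t\log t$ and $t\log(eM)$. Hence
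$$|y\log y-x\log x|\le\omega(|y-x|).\tag2$$
By Jensen's inequality, the mean error of $\int\hat f_T\log\hat f_T$ is at most $\omega(\mathbb E\|\hat f_T-f_T\|_1)$. Altogether,
$$\mathbb E|\hat F-F|\le|\sigma|\frac{\Lambda}{2L}\frac Sn+C\omega\Big(\frac S{nL}\Big)+Cn^{-c}.\tag3$$
For admissible $S$ we have $\log(nL/S)=o(L)$, so the last two terms are $o(S/n)$. Also $\Lambda/L\to1/(1-\eta)$, and $\eta$ is arbitrary.

**Lower bound.** Apply Lemma F.3 to the first expansion in Lemma F.2, for which $b_1=1$ and $b_0=1/3$. Both classes lie in $\mathcal P_S$, so every estimator satisfies $2r_n(\hat F,\mathcal P_S)\ge(|\sigma|-o(1))S/n$. ∎

## Appendix B: Proof of Theorem 3.2

In (1), replace $\hat m$ by $n^{-1}\sum_wg_L^*(N(w))$, with $g_L^*$ from Lemma F.1(c). The estimator no longer uses $S$. The new mass estimate has bias at most $\pi S/(4nL)$ and variance $O(n^{-\eta})$. So (3) holds with $\pi\Lambda/(4L)$ in place of $\Lambda/(2L)$, and every $K>\pi|\sigma|/4$ is attainable.

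Conversely, suppose $K$ is attainable. Apply Lemma F.3 with $S=n$ to the second expansion in Lemma F.2. The sequences $\lfloor b_0n\rfloor$ and $\lfloor b_1n\rfloor$ are admissible, so $K(b_0+b_1)\ge|\sigma|$. Since $b_0+b_1=4/\pi$, the claim follows. ∎

## Appendix C: Proof of Theorem 3.3

If $\sigma=0$, the first term of (3) vanishes. In the other cases, replace $\hat m$ by $m$ or by the number of observations marked atomic divided by $n$. The first term is then replaced by at most $|\sigma|\Lambda/\sqrt n$. The remaining terms tend to zero when $S=o(n\log n)$. ∎

## Appendix D: Proof of Theorem 3.4

For the lower bounds, let $(X,Y)$ range over $\mathcal P_S$ and let $Z$ be independent and uniform. The joint distribution is in $\mathcal Q_S$, the CMI equals $I(X;Y)$, and an estimator can simulate $Z$. Theorem 3.1 then gives $\kappa/2$.

For the upper bounds, we first decompose the entropy. Let $U(W)=\{i:W_i\in A_{\{i\}}\}$. Almost surely, $V\subseteq U(W)$ if and only if $W_V\in A_V$. For $U\subsetneq T$ and $a\in A_U$, define a subprobability density $\theta_a$ on $[0,1]^{T\setminus U}$ by
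$$\int_B\theta_a=\mathbb P\big(U(W)\cap T=U,\ W_{T\setminus U}\in B\ \big|\ W_U=a\big).$$
It is a combination of smooth densities with total weight at most one, so it obeys the same bounds. On the event $\{U(W)\cap T=U,\ W_U=a\}$ we have $dP_T/d\mu_T=p_a\theta_a$, with $\theta_a=1$ when $U=T$.

Write $h(\theta)=-\int\theta\log\theta$. Möbius inversion of $V\mapsto\log p_{W_V}$ over the subsets of $U(W)\cap T$ gives
$$H(W_T)=-\sum_{\varnothing\ne V\subseteq T}\Psi_V+\sum_{U\subsetneq T}\sum_{a\in A_U}p_ah(\theta_a),\tag4$$
where
$$\Psi_V=\sum_{a\in A_V}p_a\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\log p_{a_{V'}} .$$
The statistics below are written as sums over atoms. They are computable because $g_t(0)=g_t(1)=0$, so that only repeated values contribute.

**Step 1: the terms $\Psi_V$.** Fix $\eta\in(0,1)$ and $t\ge1$. Split the sample into independent Poisson samples with means $n_1=(1-\eta)n$ and $n_2=\eta n$, and counts $N$ and $N'$. Put $\hat\Psi_V=\sum_{a\in A_V}\hat p_a\hat\iota(a)$, where
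$$\hat p_a=\frac{g_L(N_V(a))}{n_1},\qquad \hat\iota(a)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\frac{v_t(N'_{V'}(a_{V'})+1)}{N'_{V'}(a_{V'})+1}.$$
With $\ell$ as in Lemma F.1, part (d) of that lemma gives
$$\iota(a):=\mathbb E\hat\iota(a)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\ell(tn_2p_{a_{V'}}).$$
The signs sum to zero, so part (b) gives
$$\Big|\Psi_V-\sum_ap_a\iota(a)\Big|\le\sum_{V'}\sum_a\frac{p_a}{tn_2p_{a_{V'}}}\le\frac{2^DS}{tn_2}.$$
A large fixed $t$ makes this as small as we like.

Next, $\operatorname{Var}\hat\Psi_V\to0$ uniformly. The conditional variance given the second sample has mean $O(e^L\log^2n/n)$. The conditional mean is a signed sum over $V'$. For each $V'$, it combines independent statistics indexed by $a'\in A_{V'}$, with coefficients in $[0,p_{a'}]$. By Lemma F.1(d), its variance is $O(\log^2n/n)$.

The remaining bias is
$$\delta_V=\sum_a(p_a-\mathbb E\hat p_a)\,\iota(a),\qquad 0\le p_a-\mathbb E\hat p_a\le\frac1{n_1L}.$$
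Each value of $\ell$ above lies between $0$ and $\ell(tn_2)=\log n+O(1)$. Hence $|\delta_V|\le2^D\kappa(1-\eta)^{-2}+o(1)$.

For the MI of two scalars, all terms $\Psi_V$ cancel except $\Psi_{\{1,2\}}$. Put $s=tn_2$. For an atom $a=(x,y)$,
$$\iota(a)=\ell(sp_a)+\ell(s)-\ell(sp_x)-\ell(sp_y)\le\ell(s),$$
because $\ell$ is nonnegative and increasing. In the other direction,
$$-\iota(a)\le\log\frac{(1+sp_x)(1+sp_y)}s+C\le C'+sp_xp_y.$$
So the negative parts of the $\iota(a)$ sum to at most $C'S+s=O(n)$. Therefore
$$-o(1)\le\delta_{\{1,2\}}\le\kappa(1-\eta)^{-2}+o(1).$$
After adding $\kappa(1-\eta)^{-2}/2$ to the estimator, this bias is at most $\kappa(1-\eta)^{-2}/2+o(1)$ in absolute value.

**Step 2: the other terms of (4).** We show that these can be estimated with arbitrarily small limiting error. Fix $U\subsetneq T$ and $\varepsilon>0$. Divide $[0,1]^{T\setminus U}$ into $G$ equal cubes, and put $\vartheta_{a,B}=\int_B\theta_a$.

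For a large fixed $G$, smoothness and (2) place $h(\theta_a)$ within $\varepsilon$ of $-\sum_B\vartheta_{a,B}\log(\vartheta_{a,B}/|B|)$. By the Weierstrass theorem, there is a polynomial $\Theta$, not depending on $P$, with $|h(\theta_a)-\Theta(\vartheta_a)|\le2\varepsilon$. Let $q$ be its degree. Split the whole sample afresh into $2q+1$ independent Poisson parts with mean $n'=n/(2q+1)$, and put $\lambda_a=n'p_a$.

Fix a new $t\ge1$. In one part, let $N_{V,B}(w)$ count the observations with $W_V=w$ and $W_{T\setminus U}\in B$. Set
$$\alpha_{a,B}=\sum_{U\subseteq V\subseteq T}(-1)^{|V\setminus U|}\sum_{w\in A_V:\,w_U=a}g_t(N_{V,B}(w)).$$
If $g_t$ were the identity, the mean would be $\lambda_a\vartheta_{a,B}$ by inclusion–exclusion. Lemma F.1(a) therefore gives
$$\sum_a|\mathbb E\alpha_{a,B}-\lambda_a\vartheta_{a,B}|\le2^DS/t,\qquad|\mathbb E\alpha_{a,B}|\le2^D\lambda_a,\qquad\operatorname{Var}\alpha_{a,B}\le C\lambda_a.$$
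Let $N_a$ be the count of $a$ in a second part, and put
$$\zeta_{a,B}=\alpha_{a,B}\,\frac{g_t(N_a+2)}{(N_a+1)(N_a+2)}.$$
By Lemma F.1(d), the last factor has mean $s_a/\lambda_a$, where $s_a\in[0,1]$ and $1-s_a\le1/(t\lambda_a)$. Together with the moment bounds in that lemma, this gives
$$|\mathbb E\zeta_{a,B}|\le2^D,\qquad\operatorname{Var}\zeta_{a,B}\le\frac C{1+\lambda_a},\qquad\sum_ap_a|\mathbb E\zeta_{a,B}-\vartheta_{a,B}|\le\frac{(2^D+1)S}{tn'}.$$

The first $2q$ parts supply $q$ independent copies of the vector $\zeta_a$. Use a different copy for each factor of each monomial of $\Theta$. This produces an unbiased estimator $\hat\Theta_a$ of $\Theta(\mathbb E\zeta_a)$, with variance at most $C/(1+\lambda_a)$.

With counts $N''_a$ from the last part, estimate $\sum_ap_ah(\theta_a)$ by $\sum_ag_t(N''_a)\hat\Theta_a/n'$. The summands are independent and have variances at most $Cp_a/n'$, so the total variance tends to zero. The bias is at most $2\varepsilon+C_\Theta S/(tn')$. Here $C_\Theta$ comes from the size and Lipschitz constant of $\Theta$ on $[-2^D,2^D]^G$ and does not depend on $t$. For large $t$ the limiting error is below $3\varepsilon$.

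Combining the two steps and letting $\varepsilon$ and $\eta$ tend to zero proves both upper bounds. ∎

## Appendix E: Proof of Theorem 3.5

Let $m=\frac12\min\{1,S/n\}$. Place $S$ atoms of mass $p=m/S\le1/(2n)$ at independent uniform points of the square, and spread the remaining mass uniformly. Almost surely $I(X;Y)\ge m\log n$. We bound the mean of the estimator averaged over the locations.

Drop the index from the statistics of observation 1. The digamma function lies between $\log j-1$ and $\log j$ at integers $j\ge1$, and $1\le\tilde k\le\min\{n_X,n_Y\}$. Hence
$$\xi\le\log\frac{\tilde kn}{n_Xn_Y}+2\le\log n+2.\tag5$$
The local statistic of [10] also satisfies (5).

Group equal observations together, and let $K$ be the number of groups not containing observation 1. Observation 1 is repeated with probability at most $m(n-1)p\le m/2$. Each observation is continuous with probability at least $1/2$, so $\mathbb P(K<n/4)\le C/n$. By (5), these two events contribute at most $\frac m2\log n+C$ to $\mathbb E\xi^+$.

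Now condition on a grouping for which neither event occurs. The groups have independent uniform locations. The count $\tilde k$ is at most the total size of the $\min\{k,K\}$ nearest groups. By symmetry $\mathbb E\tilde k\le kn/K\le4k$, so $\mathbb E\log(\tilde k/k)\le\log4$.

Put $b=\sqrt{kn}/8$, and for $0<t\le1$ put $s=t\sqrt{k/n}$. Markov's inequality gives $\mathbb P(\rho\le s)\le4s^2n/k=4t^2$. Given observation 1, the number of other groups within $s$ of it in the $X$ coordinate is binomial with mean at least $Ks\ge2tb$. By Chebyshev's inequality,
$$\mathbb P(n_X<tb)\le4t^2+\frac2{tb}.$$
This probability is zero when $tb\le1$. Therefore
$$\mathbb E\log^+\frac b{n_X}=\int_0^1\mathbb P(n_X<tb)\frac{dt}t\le4,$$
and likewise for $n_Y$. Since $\tilde kn/(n_Xn_Y)=64(\tilde k/k)(b/n_X)(b/n_Y)$, the conditional mean of $\xi^+$ is at most 16.

Thus $\mathbb E\hat I_{\rm MS}\le\mathbb E\xi^+\le\frac m2\log n+C$ on average over the locations. Some choice of locations satisfies the same bound. ∎

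## Appendix F: Auxiliary Lemmas

We use three published inequalities. The first two are the classical bounds for Laguerre and Hermite polynomials [18, §18.14(i)]. For integers $j\ge0$, real $y$, $c\ge1$ and $t\ge0$,
$$|{}_1F_1(-j;c;t)|\le e^{t/2},\qquad|H_j(y)|\le\sqrt{2^jj!}\,e^{y^2/2}.\tag6$$
The third is the Poincaré inequality for $N\sim\text{Poisson}(\lambda)$ [19]. With $\Delta\phi(j)=\phi(j+1)-\phi(j)$,
$$\operatorname{Var}\phi(N)\le\lambda\,\mathbb E(\Delta\phi(N))^2.\tag7$$

**Lemma F.1.** Let $N\sim\text{Poisson}(\lambda)$, and define the nonnegative increasing function
$$\ell(s)=\int_0^s\Big(1-\frac{\sin^2\sqrt r}r\Big)\frac{dr}r.$$

(a) $\mathbb Eu_t(N)=t^{-1}\sin^2\sqrt{t\lambda}$, $\operatorname{Var}u_t(N)\le\lambda e^t$, and $\operatorname{Var}g_t(N)\le4\lambda e^t$.

(b) $\mathbb Ev_t(N)=\lambda\ell(t\lambda)$, $\operatorname{Var}v_t(N)\le4\lambda e^t\log^2(e+et\lambda)$, and $0\le\ell(s)-\log s-c_0\le1/s$.

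(c) There are weights $g_t^*$ with $g_t^*(0)=g_t^*(1)=0$, $|\mathbb Eg_t^*(N)-\lambda|\le\pi/(4t)$, and $\operatorname{Var}g_t^*(N)\le C\lambda e^t$ for an absolute constant $C$.

(d) The following hold with constants depending on $t$.

- The statistic $v_t(N+1)/(N+1)$ has mean $\ell(t\lambda)$, second moment at most $C\log^2(e+\lambda)$, and variance at most $C\lambda^{-1}\log^2(e+\lambda)$.
- The statistic $g_t(N+2)/((N+1)(N+2))$ has mean $\lambda^{-2}\mathbb Eg_t(N)$, second moment at most $C(1+\lambda)^{-2}$, and variance at most $C(1+\lambda)^{-3}$.

*Proof.* (a) The $r$th factorial moment of $N$ is $\lambda^r$. Summing the resulting absolutely convergent series gives $\mathbb Eu_t(N)=(1-\cos(2\sqrt{t\lambda}))/(2t)$. Termwise differencing gives
$$\Delta u_t(j)=\sum_{r=0}^j\frac{(-4t)^r}{(2r+1)!}\frac{j!}{(j-r)!}={}_1F_1(-j;\tfrac32;t).$$
The variance bounds follow from (6) and (7).

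(b) The last expression equals 1 at $t=0$, and its $t$-derivative is $-\frac{2j}3\,{}_1F_1(1-j;\frac52;t)$. By (6),
$$|\Delta g_t(j)|\le\min\{2,jt\}e^{t/2},\qquad|\Delta v_t(j)|\le2e^{t/2}\log(e+ejt).\tag8$$
The mean follows from (a) and Fubini's theorem. The variance bound follows from (7) and the concavity of $\log^2$ on $[e,\infty)$.

The derivative of $\ell(s)-\log s$ lies in $[-s^{-2},0]$, so this function exceeds its limit by between $0$ and $1/s$. To evaluate the limit as $c_0$, substitute $r=x^2$ and use the antiderivative
$$\int\frac{\sin^2x}{x^3}\,dx=\operatorname{Ci}(2x)-\frac{\sin^2x}{2x^2}-\frac{\sin2x}{2x}.$$

(c) The function $\cos\sqrt{x^2+\pi^2/4}-\cos x$ is even, entire of exponential type at most 1, and $O(1/|x|)$ on the real line. By the Paley–Wiener theorem, there is a finite signed measure $\nu$ on $(0,1]$ with
$$\cos\sqrt{x^2+\pi^2/4}=\int\cos(xy)\,d\nu(y).$$
Expanding at $x=0$ gives $\int d\nu=0$ and $\int y^2d\nu=2/\pi$. Put $g_t^*=\frac\pi2\int y^2g_{ty^2}\,d\nu(y)$. By (a),
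$$\mathbb Eg_t^*(N)=\lambda+\frac\pi{4t}\cos\sqrt{4t\lambda+\pi^2/4}.$$
The variance bound follows from (7) and (8).

(d) The means follow from the identity
$$\mathbb E\frac{\phi(N+r)}{(N+1)\cdots(N+r)}=\lambda^{-r}\,\mathbb E[\phi(N)\mathbf 1\{N\ge r\}].$$
The same identity, with Jensen's inequality, gives $\mathbb E(N+1)^{-r}\le C_r(1+\lambda)^{-r}$ and
$$\mathbb E\frac{\log^2(e+N)}{(N+1)^2}\le C\lambda^{-2}\log^2(e+\lambda).$$
By (8), the first statistic is $O(\log(e+N))$, with increments $O(\log(e+N)/(N+1))$. The second is $O((N+1)^{-1})$, with increments $O((N+1)^{-2})$. Now apply (7). ∎

The lower bounds use expansions of the form
$$y^2=\sum_{l\ge1}d_l\,(1-\cos x_ly)\quad\text{for }|y|\le1,\qquad x_l>0,\quad\sum_l|d_l|<\infty.\tag9$$
For such an expansion, put $b_1=2\sum_ld_l^+$ and $b_0=2\sum_ld_l^-$.

**Lemma F.2.** There is an expansion (9) with $b_1=1$ and $b_0=1/3$. There is another with $b_0,b_1>0$ and $b_0+b_1=4/\pi$.

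*Proof.* The Fourier series of $y^2$ gives the first, with $x_l=\pi l$ and $d_l=4(-1)^{l+1}/(\pi l)^2$.

For the second, put $x_l=\pi\sqrt{l^2-1/4}$. For $|y|\le1$, consider the meromorphic function
$$z\mapsto\frac{1-\cos(y\sqrt z)}{z^2}\,\frac w{\sin w},\qquad w^2=z+\pi^2/4.$$
On the circles $|z+\pi^2/4|=\pi^2(r+\frac12)^2$, with $r$ a large integer, we have $|\sin w|\ge ce^{|\operatorname{Im}w|}$ and $|\cos(y\sqrt z)|\le Ce^{|\operatorname{Im}w|}$. The function is therefore $O(|z|^{-3/2})$ there, and its residues sum to zero.

The residue at $0$ is $\pi y^2/4$. The residue at $x_l^2$ is $2(-1)^l\pi^2l^2x_l^{-4}(1-\cos x_ly)$. This proves (9) with $d_l=8\pi(-1)^{l+1}l^2/x_l^4$. Finally,
$$\sum_l|d_l|=\frac2{\pi^3}\sum_{l\ge1}\Big(\frac1{l-1/2}+\frac1{l+1/2}\Big)^2=\frac2\pi.\qquad∎$$

**Lemma F.3.** Suppose (9) holds with $b_0,b_1>0$, and let $S$ be admissible. Every sequence of estimators satisfies
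$$r_n(\hat F,\mathcal P_{\lfloor b_0S\rfloor})+r_n(\hat F,\mathcal P_{\lfloor b_1S\rfloor})\ge(|\sigma|-o(1))\frac Sn.$$

*Proof.* Fix a small $\varepsilon>0$.

**Step 1: smoothing.** Let $\chi$ be an even, infinitely differentiable probability density supported in $[-\varepsilon,\varepsilon]$, with Fourier transform $\hat\chi\ge0$. The self-convolution of an even bump function has these properties. Convolve (9) with $\chi$ and subtract the value at $y=0$. This gives (9) for $|y|\le1-\varepsilon$, with coefficients $\tilde d_l=d_l\hat\chi(x_l)$. Moreover, $\tilde d_l^\pm\le d_l^\pm$, and $\sum_l|\tilde d_l|x_l^r<\infty$ for every $r\ge0$.

In this proof, set
$$y_0^2=(1+5\varepsilon)\log S,\quad L=\frac{y_0^2}{(1-\varepsilon)^2},\quad\lambda_l=\frac{x_l^2}{4L},\quad S'=(1-\varepsilon)S,\quad K=S^\varepsilon.$$
The bounded function $\Gamma(y)=\sum_l\tilde d_l\big(1-\cos(2\sqrt{\lambda_l}\,y)\big)$ equals $y^2/L$ for $|y|\le y_0$. Differentiating twice at zero gives $\sum_l\tilde d_l\lambda_l=1/(2L)$.

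**Step 2: two priors.** Define measures on $(0,\infty)$ by $\Pi(d\lambda)=S^{1-3\varepsilon}e^{-\lambda/K}d\lambda$ and
$$\Pi_1=\Pi+2S'\sum_l\tilde d_l^+\delta_{\lambda_l},\qquad\Pi_0=\Pi+2S'\sum_l\tilde d_l^-\delta_{\lambda_l}.$$
For $i=0,1$, direct integration gives
$$\int\lambda\,d\Pi_i=O\Big(\frac S{\log S}\Big),\qquad\int\lambda^2d\Pi_i=O(S),\qquad\int|\lambda\log\lambda|\,d\Pi_i=o(S).\tag{10}$$
Let $n'=(1+\varepsilon)n$ and $Q_i=n'-\int\lambda\,d\Pi_i$. Then $Q_0-Q_1=S'/L$. Admissibility gives $Q_i=(1-o(1))n'$.

Under prior $i$, draw rates $(\lambda_a)$ from a Poisson process with intensity $\Pi_i$. Give them independent uniform locations $w_a\in[0,1]^D$, and put
$$\tau=Q_i+\sum_a\lambda_a,\qquad P=\frac1\tau\Big(Q_i\,\text{Uniform}+\sum_a\lambda_a\delta_{w_a}\Big).$$
The number of atoms is Poisson with mean at most $(1-\varepsilon)b_iS+S^{1-2\varepsilon}$. So $P\in\mathcal P_{\lfloor b_iS\rfloor}$ with probability tending to one.

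Let the data be $\text{Poisson}(\tau)$ independent draws from $P$. By (10), $\tau=n'+O_P(\sqrt S)$. Hence there are at least $n$ draws with probability tending to one.

**Step 3: the values of $F$ are separated.** Almost surely no two atoms share a coordinate. All marginals then have the same entropy, so
$$F(P)=\sigma\Big[\log\tau-\frac1\tau\Big(Q_i\log Q_i+\sum_a\lambda_a\log\lambda_a\Big)\Big].$$
Put $h_i=\log n'-(Q_i\log Q_i)/n'$. By (10) and $\sqrt S\log n=o(S)$, we have $F(P)=\sigma h_i+o_P(S/n)$ under prior $i$. By the mean value theorem,
$$h_1-h_0=(1+o(1))\frac{S'\log n}{Ln'}=\Big(\frac{(1-\varepsilon)^3}{(1+\varepsilon)(1+5\varepsilon)}+o(1)\Big)\frac Sn.\tag{11}$$

**Step 4: the data are indistinguishable.** Let $\Phi_j$ count the values seen exactly $j$ times. Under prior $i$, the variables $\Phi_1,\Phi_2,\dots$ are independent and Poisson, with means
$$\phi_{ij}=Q_i\mathbf 1\{j=1\}+\int\frac{e^{-\lambda}\lambda^j}{j!}\,d\Pi_i.$$
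Given these counts, the distinct values are independent and uniform, and the order of the observations is uniformly random. This holds under both priors, so it suffices to compare the laws of $(\Phi_j)$.

The Fourier transform of $e^{-y^2}$ and $2j$ integrations by parts give
$$\frac{e^{-\lambda}\lambda^j}{j!}=\int_0^\infty\cos(2\sqrt\lambda\,y)\,k_j(y)\,dy,\qquad k_j(y)=\frac{2(-1)^j}{\sqrt\pi\,4^jj!}H_{2j}(y)e^{-y^2}.$$
By (6), $|k_j(y)|\le2e^{-y^2/2}$ for all $j$. For $j\ge1$, expanding at $\lambda=0$ gives $\int_0^\infty k_j=0$ and $\int_0^\infty y^2k_j=-\frac12\mathbf 1\{j=1\}$. Since $\Gamma(y)=y^2/L$ on $[0,y_0]$, we obtain, uniformly in $j\ge1$,
$$\sum_l\tilde d_l\frac{e^{-\lambda_l}\lambda_l^j}{j!}=-\int_0^\infty\Gamma k_j=\frac{\mathbf 1\{j=1\}}{2L}+O(e^{-y_0^2/2}).$$
After multiplication by $2S'$, the first term cancels $Q_1-Q_0$. That is, the extra singletons from atoms replace exactly those lost from the continuum. Hence
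$$|\phi_{1j}-\phi_{0j}|\le CS^{(1-5\varepsilon)/2}.$$

For $j\le K$, the common part $\Pi$ ensures that $\phi_{0j}\ge S^{1-3\varepsilon}(1+1/K)^{-j-1}\ge e^{-2}S^{1-3\varepsilon}$. Therefore
$$\sum_{j\le K}\big(\sqrt{\phi_{1j}}-\sqrt{\phi_{0j}}\big)^2\le\sum_{j\le K}\frac{(\phi_{1j}-\phi_{0j})^2}{\phi_{0j}}\le CS^{-\varepsilon}.$$
For an integer $r>1/\varepsilon$, Markov's inequality and Step 1 give
$$\sum_{j>K}\big(\sqrt{\phi_{1j}}-\sqrt{\phi_{0j}}\big)^2\le2S\sum_l|\tilde d_l|\,\mathbb P(\text{Poisson}(\lambda_l)>K)\le C_rSK^{-r}\to0.$$
The Hellinger affinity of the two laws is $\exp\{-\frac12\sum_j(\sqrt{\phi_{1j}}-\sqrt{\phi_{0j}})^2\}$, which tends to one. Their total variation distance thus tends to zero.

**Step 5: conclusion.** Apply $\hat F$ to the first $n$ draws, and output zero if there are fewer. Put $\delta=|\sigma|(h_1-h_0)$ and $e_i=\min\{|\hat F-\sigma h_i|,\delta\}$. Always $e_0+e_1\ge\delta$, so Step 4 gives
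$$\mathbb E_0e_0+\mathbb E_1e_1\ge(1-o(1))\delta.$$
Steps 2 and 3 give $\mathbb E_ie_i\le r_n(\hat F,\mathcal P_{\lfloor b_iS\rfloor})+o(S/n)$. Combine these bounds with (11), and let $\varepsilon$ tend to zero. ∎
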